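\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\ga}{\gamma}
\newcommand{\supp}{\operatorname{supp}}

\title{Measure Transportation on Wiener Space\\ by an Exchange of Conditionally Independent Copies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent
{\bf Abstract:}
{\small Let $(W,\mu,H)$ be an abstract Wiener space, and let $\rho$ and $\nu$ be
probabilities on $W$ which can be coupled at finite cost for $|x-y|_H^2$. Feyel and
\"Ust\"unel proved that, if the finite dimensional conditional laws of $\rho$ do not
charge sets of codimension one, then the optimal coupling is unique and is given by a
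cyclically monotone map $T=I_W+\xi$. This map is invertible if $\nu$ has the same
property, and for $\rho=\mu$ the shift $\xi$ is the gradient of a $1$-convex element
of $\DD_{2,1}$. We give a short proof of all these assertions under the original
hypotheses. It consists in drawing conditionally independent copies of an optimal
pair and exchanging their starting points whenever this lowers the cost. It uses no
duality, no measurable selection and no finite dimensional transport theorem.}

\section{Introduction}

The problem of Monge asks for the cheapest map carrying one distribution of mass onto
another. Kantorovitch relaxed it by allowing couplings in place of maps. A minimizer
then exists by compactness, and the question is whether it lives on a graph. For the
quadratic cost on $\R^d$ this was settled by Brenier \cite{Bre} and McCann \cite{Mc}.

On an abstract Wiener space $(W,\mu,H)$ the natural cost is $|x-y|_H^2$, with the
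value $+\infty$ when $x-y\notin H$. Write $\Sigma(\rho,\nu)$ for the set of
probabilities on $W\times W$ with marginals $\rho$ and $\nu$, and put
$$
J(\beta)=\int_{W\times W}|x-y|_H^2\,d\beta(x,y),\qquad
d_H^2(\rho,\nu)=\inf_{\beta\in\Sigma(\rho,\nu)}J(\beta).
$$
The Monge-Kantorovitch problem is to attain this infimum. The Monge problem is to
minimize $\int|U(x)-x|_H^2\,d\rho$ over the measurable maps $U$ with $U\rho=\nu$.
The difficulty is that the cost is only lower semi-continuous, and is typically
infinite for two points drawn independently. So one cannot improve a coupling by
rerouting mass between small neighbourhoods, as one does in $\R^d$.

Feyel and \"Ust\"unel \cite{FU} solved both problems, with two separate arguments.
For $\rho=\mu$ (their Theorem 4.1) they solve finite dimensional problems, pass to
the limit in both dual potentials by weak compactness and convex combinations, and
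differentiate the limits; see also \cite[Chapter 12]{U} and
\cite[Theorem 1.1]{FN}. For general $\rho$ (their Theorem 6.1) they cut $W$ into
finite dimensional fibres and show, by a selection theorem for Souslin sets, that the
conditional measures of an optimal coupling are optimal. They then apply the finite
dimensional theory on each fibre.

The shortest route we know through the later literature is to quote that every
optimal coupling of finite cost is carried by a set which is cyclically monotone for
the cost \cite{AP,BGMS}, as is done in \cite{Cav} for the cost $|x-y|_H$. This moves
the difficulty into the quoted result, which is derived from the Kantorovitch duality
in \cite{AP} and from Kellerer's duality theorem for several marginals in
\cite{BGMS}. The purpose of this note is to show that all of this can be replaced by
one identity, namely (\ref{identity}) below.

Section \ref{prelim} fixes the notation and lists the classical facts that we use.

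Section \ref{exchange} contains the main step. We draw $N$ copies of an optimal pair,
independently given the fibre of the starting point, so that all the cross costs are
finite. We shift the starting points cyclically on the event where this is
profitable. By symmetry the marginals do not change, hence this event is negligible.
The idea of rerouting along a shift-invariant set of bad cycles comes from Gangbo and
McCann \cite[Theorem 2.3]{GM}, and the closest argument is that of Beiglb\"ock,
Goldstern, Maresch and Schachermayer \cite[Section 2]{BGMS}. They need Kellerer's
theorem to produce a measure on the cycles. Our observation is that, for the present
problem, the conditional product measure is enough.

In Section \ref{map} we deduce Theorem 6.1 of \cite{FU}. The only other ingredient is
a known property of monotone subsets of $\R^d\times\R^d$, whose short proof is
included. The use of fibres, and the proof of uniqueness by averaging two solutions,
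are as in \cite{FU}.

In Section \ref{potential} we obtain Theorem 4.1 of \cite{FU}, without assuming that
the target measure is absolutely continuous. The introduction of \cite{FU} expects
that the Sobolev regularity would need calculations like those of the first
construction, even once the general case is known. In fact it suffices to average the
map already found over the fibres. The averages are cyclically monotone, hence
gradients, and their potentials form a Cauchy sequence by the Poincar\'e inequality.
We do not discuss the applications given in \cite{FU} to polar factorization and to
the Monge-Amp\`ere equation.

\section{Preliminaries and notations}
\label{prelim}

Throughout, $W$ is a separable Fr\'echet space, $\mu$ is a centered Gaussian measure
on $W$ with full support, and $H$ is its Cameron-Martin space; see \cite{Bog} for the
Gaussian facts recalled here. The closed balls of $H$ are compact in $W$. Hence the
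Borel subsets of $H$ are Borel in $W$, and $|\cdot|_H$ is lower semi-continuous on
$W$. It follows that $J$ is lower semi-continuous on the weakly compact set
$\Sigma(\rho,\nu)$ and attains its minimum. We call $\ga\in\Sigma(\rho,\nu)$
\emph{optimal} if $J(\ga)=d_H^2(\rho,\nu)<\infty$.

A finite rank orthogonal projection $\pi$ of $H$ is \emph{regular} if it extends
continuously to $W$. We then write $\pi^\bot=I_W-\pi$, $F=\pi(W)$ and
$F^\bot=\pi^\bot(W)$, so that $W=F\oplus F^\bot$. The sets $z+F$, $z\in F^\bot$, are
the \emph{fibres}. We fix a sequence $(\pi_n)$ of regular projections increasing to
$I_H$, with ranges $F_n$ of dimension $d_n\geq1$. On $F_n\oplus F_n^\bot$ we have
$\mu=\mu_n\otimes\mu_n^\bot$, where $\mu_n$ is the standard Gaussian measure of
$F_n$. The $\sigma$-algebras $\sigma(\pi_n)$ increase, and they generate the Borel
$\sigma$-algebra up to $\mu$-null sets.

\begin{definition}
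A probability $\rho$ on $W$ is \emph{spread} if, for every $n$ and
$\pi_n^\bot\rho$-almost every $z$, the conditional probability
$\rho(\,\cdot\,|\pi_n^\bot=z)$ vanishes on the Borel subsets of $z+F_n$ of Hausdorff
dimension at most $d_n-1$.
\end{definition}

This is the hypothesis of \cite[Theorem 6.1]{FU}. Every $\rho\ll\mu$ is spread, since
its conditional probabilities have densities on the fibres.

For a Euclidean space $F$, a set $M\subset F\times F$ is \emph{cyclically monotone} if
\begin{equation}
\label{cyc}
\sum_{i=1}^N(v_i,u_{i+1}-u_i)\leq0
\end{equation}
for all $N\geq2$ and all $(u_1,v_1),\ldots,(u_N,v_N)\in M$. Here and below the indices
are taken modulo $N$. The case $N=2$ reads $(u-u',v-v')\geq0$ for $(u,v),(u',v')\in M$,
and a set with this property is called \emph{monotone}.

The remaining notions are needed only in Section \ref{potential}. The space
$\DD_{2,1}$ is the completion of the smooth cylindrical functions for the norm
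$(\int(f^2+|\nabla f|_H^2)\,d\mu)^{1/2}$. Following \cite{FU0}, a function $\phi$ is
\emph{$1$-convex} if $h\mapsto\phi(\cdot+h)+\frac12|h|_H^2$ is a convex map from $H$
to $L^0(\mu)$, that is, if each convexity inequality holds $\mu$-almost surely. We
shall use the equivalence of $\mu$ with its translates by elements of $H$ (the
Cameron-Martin theorem) and the Poincar\'e inequality
\begin{equation}
\label{poincare}
\operatorname{Var}_\mu(f)\leq\int|\nabla f|_H^2\,d\mu,\qquad f\in\DD_{2,1}.
\end{equation}
We also use two facts from \cite[Sections 10, 24 and 25]{Roc}. First, by
Rockafellar's theorem, for each nonempty cyclically monotone $M\subset F\times F$
there is a convex $\Phi:F\to\R\cup\{+\infty\}$ such that $\Phi(u)<\infty$ and
$v\in\partial\Phi(u)$ for all $(u,v)\in M$. Secondly, a finite convex function $\Phi$
on $F$ is locally Lipschitz, and $\partial\Phi(u)=\{\nabla\Phi(u)\}$ for almost every
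$u$.

\section{Cyclic monotonicity of the optimal measures}
\label{exchange}

The following lemma requires no regularity of the marginals.

\begin{lemma}
\label{exchange-lemma}
Let $\ga\in\Sigma(\rho,\nu)$ be optimal and let $\pi$ be a regular projection with
range $F$. There is a Borel set $\Gamma\subset W\times W$ with $\ga(\Gamma)=1$ such
that, for every $z\in F^\bot$, the set
$$
\{(\pi x,\pi y):\ (x,y)\in\Gamma,\ \pi^\bot x=z\}
$$
is cyclically monotone.
\end{lemma}

\begin{proof}
Let $\ga^z=\ga(\,\cdot\,|\pi^\bot x=z)$ and fix $N\geq2$. Draw $Z$ with law
$\pi^\bot\rho$ and then, given $Z$, draw $(X_1,Y_1),\ldots,(X_N,Y_N)$ independently
with law $\ga^Z$. Each pair has law $\ga$, and $\pi^\bot X_i=Z$ almost surely. Put
$$
\Delta=\sum_{i=1}^N(\pi Y_i,\pi X_{i+1}-\pi X_i)_H,\qquad
X_i'=\begin{cases}X_{i+1}&\text{if }\Delta>0,\\ X_i&\text{if }\Delta\leq0.\end{cases}
$$
A cyclic relabelling of the pairs changes neither their joint law nor $\Delta$. Hence
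$(X_{i+1},\Delta)$ and $(X_i,\Delta)$ have the same law, and so $X_i'$ has law $\rho$.
The law of $(X_i',Y_i)$ thus belongs to $\Sigma(\rho,\nu)$, and optimality gives
$E|Y_i-X_i'|_H^2\geq J(\ga)$.

Almost surely $Y_i-X_i\in H$ and $X_i-X_j\in F$. Therefore $Y_i-X_j\in H$ and
$$
|Y_i-X_j|_H^2=|\pi Y_i-\pi X_j|_H^2+|\pi^\bot Y_i-Z|_H^2.
$$
The last term does not depend on $j$. Expanding the other one, we find
\begin{equation}
\label{identity}
\sum_{i=1}^N|Y_i-X_i'|_H^2+2\Delta^+=\sum_{i=1}^N|Y_i-X_i|_H^2.
\end{equation}
Taking expectations gives $NJ(\ga)+2E[\Delta^+]\leq NJ(\ga)<\infty$. So $\Delta\leq0$
almost surely.

Let $\theta^z$ be the image of $\ga^z$ under $(x,y)\mapsto(\pi x,\pi y)$. We have
shown that, for $z$ in a Borel set $A$ of full $\pi^\bot\rho$-measure and for all $N$,
the inequality (\ref{cyc}) holds $(\theta^z)^{\otimes N}$-almost everywhere. It is a
closed condition, so it holds on $(\supp\theta^z)^N$. It remains to take
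$$
\Gamma=\{(x,y):\ \pi^\bot x\in A,\ (\pi x,\pi y)\in\supp\theta^{\pi^\bot x}\}.
$$
This set is Borel, because $p\notin\supp\theta^z$ means that $p\in O$ and
$\theta^z(O)=0$ for some $O$ in a fixed countable base of $F\times F$. It has full
measure, because each $\theta^z$ is carried by its support.
\end{proof}

\section{Existence and uniqueness of the transport map}
\label{map}

The next lemma is known \cite{Zaj}. The proof uses Minty's change of variables
\cite{Min}, in the manner of Alberti and Ambrosio \cite{AA}.

\begin{lemma}
\label{minty-lemma}
Let $M\subset\R^d\times\R^d$ be monotone. The set of those $u$ for which
$M(u)=\{v:(u,v)\in M\}$ has more than one point has Hausdorff dimension at most $d-1$.
\end{lemma}

\begin{proof}
The inequality $(u-u',v-v')\geq0$ is affine in $v$ and in $v'$, so we may replace each
$M(u)$ by its convex hull. The same inequality gives $|u-u'|\leq|(u+v)-(u'+v')|$.
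Hence $R(u+v)=u$ defines a Lipschitz map on $D=\{u+v:(u,v)\in M\}$. If $M(u)$ has two
points, then $u+M(u)$ contains a nontrivial segment, so it meets one of the
hyperplanes $P_{j,r}=\{w:w_j=r\}$, where $1\leq j\leq d$ and $r\in\mathbb{Q}$. Thus
$u$ lies in one of the countably many sets $R(D\cap P_{j,r})$. Each of these has
dimension at most $d-1$, since $R$ is Lipschitz.
\end{proof}

\begin{theorem}[Feyel and \"Ust\"unel]
\label{general}
Assume that $d_H(\rho,\nu)<\infty$ and that $\rho$ is spread.
\begin{enumerate}
\item[(i)] The Monge-Kantorovitch problem has a unique solution $\ga$, and
$\ga=(I_W\times T)\rho$, where $T=I_W+\xi$ and $\xi:W\to H$ is Borel. The map $T$ is
the $\rho$-almost surely unique solution of the Monge problem, and
$d_H^2(\rho,\nu)=\int|\xi|_H^2\,d\rho$.
\item[(ii)] $T$ is cyclically monotone on the fibres: there is a Borel set $G$ with
$\rho(G)=1$ such that
\begin{equation}
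\label{fibre}
\sum_{i=1}^N\bigl(u_i+\xi(u_i+z),\,u_{i+1}-u_i\bigr)_H\leq0
\end{equation}
for all $n$, all $z\in F_n^\bot$ and all $u_1,\ldots,u_N\in F_n$ with $u_i+z\in G$.
\item[(iii)] If $\nu$ is also spread, there is a Borel map $S=I_W+\eta$, with
$\eta:W\to H$, such that $S\circ T=I_W$ $\rho$-almost surely and $T\circ S=I_W$
$\nu$-almost surely. It satisfies (i) and (ii) for the pair $(\nu,\rho)$. In
particular $S\nu=\rho$ and $d_H^2(\rho,\nu)=\int|\eta|_H^2\,d\nu$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\ga(dx,dy)=\rho(dx)\ga_x(dy)$ be any optimal measure, and let $\Gamma$ be the
intersection of the sets given by Lemma \ref{exchange-lemma} for the projections
$\pi_n$. The Borel set
$$
G_0=\Bigl\{x:\ \ga_x\{y:(x,y)\in\Gamma\}=1,\ \int|y-x|_H^2\,\ga_x(dy)<\infty\Bigr\}
$$
has full $\rho$-measure. Define the $H$-valued Borel map
$\xi(x)=\int(y-x)\,\ga_x(dy)$ on $G_0$, put $\xi=0$ elsewhere, and let $T=I_W+\xi$.
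Consider the Borel sets
$$
B_n=\bigl\{x\in G_0:\ \ga_x\{y:\pi_ny\neq\pi_nT(x)\}>0\bigr\}.
$$
Under $\ga_x$ the mean of $\pi_ny$ is $\pi_nT(x)$. So for $x\in B_n$ the variable
$\pi_ny$ is not almost surely constant, and there are $(x,y),(x,y')\in\Gamma$ with
$\pi_ny\neq\pi_ny'$. By Lemmas \ref{exchange-lemma} and \ref{minty-lemma}, $B_n$ meets
each fibre $z+F_n$ in a set of dimension at most $d_n-1$. As $\rho$ is spread,
$\rho(B_n)=0$.

Let $G=G_0\setminus\bigcup_nB_n$. For $x\in G$ and $\ga_x$-almost every $y$, the vector
$y-T(x)$ lies in $H$ and is annihilated by every $\pi_n$, hence it is zero. Thus
$\ga_x=\delta_{T(x)}$ on $G$, which means that $\ga=(I_W\times T)\rho$. Moreover
$(x,T(x))\in\Gamma$ for every $x\in G$. This gives (\ref{fibre}), because
$\pi_nT(u_i+z)=u_i+\pi_n\xi(u_i+z)$ and $u_{i+1}-u_i\in F_n$.

If $\ga'$ is another optimal measure, with map $T'$, then $\frac12(\ga+\ga')$ is
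optimal too. Its kernel $\frac12(\delta_{T(x)}+\delta_{T'(x)})$ must be a Dirac mass
for $\rho$-almost every $x$, so $T=T'$ almost surely and $\ga=\ga'$. Any map $U$ with
$U\rho=\nu$ has cost $J((I_W\times U)\rho)\geq J(\ga)$, and equality forces
$(I_W\times U)\rho=\ga$, that is, $U=T$ almost surely. This proves (i) and (ii).

Finally, the image of $\ga$ under $(x,y)\mapsto(y,x)$ is optimal in
$\Sigma(\nu,\rho)$. If $\nu$ is spread, (i) and (ii) apply to it and give a map $S$.
Then $y=T(x)$ and $x=S(y)$ for $\ga$-almost every $(x,y)$, which proves (iii).
\end{proof}

\begin{remark}
In the arXiv text of \cite[Theorem 6.1]{FU}, the inequality (\ref{fibre}) is printed
with $\xi(u_i+z)$ in place of $u_i+\xi(u_i+z)$. This is a misprint: on $W=\R$ it fails
for the optimal map $T(x)=x/2$, and (\ref{fibre}) is the form used in Corollary 6.1 of
that paper. Also, the inequality has to be understood on a set of full measure, as
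above. For instance, the optimal map from the uniform law on $(0,1)$ to a Gaussian law
has no finite monotone extension to $\R$.
\end{remark}

\begin{remark}
The only property of the sequence $(\pi_n)$ used in this proof is that it separates
the points of $H$. We may therefore take the rank one projections associated with an
orthonormal basis $(e_n)\subset W^\star$ of $H$. Hence (i) also holds whenever, for
each $n$, the conditional laws of $\rho$ on the lines parallel to $e_n$ have no atoms.
This covers all $\rho\ll\mu$, and Lemma \ref{minty-lemma} then only says that a
monotone function has countably many jumps.
\end{remark}

\section{Construction of the potential in the Gaussian case}
\label{potential}

We first put Rockafellar's theorem in Sobolev form. The truncation in the proof is
standard, and appears also in \cite[Lemma 4.1]{FU}.

\begin{lemma}
\label{sobolev-lemma}
Let $\zeta\in L^2(\mu_n,F_n)$, and assume that $\{(u,u+\zeta(u)):u\in D\}$ is
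cyclically monotone for some $D$ with $\mu_n(D)=1$. Then $\zeta=\nabla f$ for some
$f\in\DD_{2,1}(\mu_n)$ such that $f+\frac12|\cdot|^2$ is finite and convex on $F_n$.
\end{lemma}

\begin{proof}
The function $\Phi$ given by Rockafellar's theorem is finite on the convex hull of the
dense set $D$, which is $F_n$. So $f=\Phi-\frac12|\cdot|^2$ is locally Lipschitz and
$\nabla f=\zeta$ almost everywhere. The truncations $f_k=\max(-k,\min(f,k))$ are
bounded and locally Lipschitz, with gradients $\zeta1_{\{|f|<k\}}$, hence they belong
to $\DD_{2,1}(\mu_n)$. By (\ref{poincare}) applied to $f_k$ and the Fatou lemma,
$$
\iint(f(u)-f(u'))^2\,\mu_n(du)\,\mu_n(du')\leq2\int|\zeta|^2\,d\mu_n<\infty.
$$
Thus $f\in L^2(\mu_n)$, and $f_k\to f$ in $\DD_{2,1}(\mu_n)$ by dominated convergence.
\end{proof}

\begin{theorem}[Feyel and \"Ust\"unel]
\label{gaussian}
Assume that $d_H(\mu,\nu)<\infty$. There is a $1$-convex function $\phi\in\DD_{2,1}$,
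unique up to a constant, such that $T=I_W+\nabla\phi$ solves the Monge problem for
$(\mu,\nu)$. This solution is unique, and $(I_W\times T)\mu$ is the unique solution of
the Monge-Kantorovitch problem. If $\nu$ is spread, in particular if $\nu\ll\mu$, then
$T$ is invertible in the sense of Theorem \ref{general}(iii).
\end{theorem}

\begin{proof}
Since $\mu$ is spread, Theorem \ref{general} applies and gives $\xi\in L^2(\mu,H)$ and
$G$. By (\ref{poincare}), an element of $\DD_{2,1}$ is determined by its gradient up
to a constant. So we only have to write $\xi=\nabla\phi$ with $\phi$ $1$-convex.

Let $D_n$ be the set of $u\in F_n$ such that $\xi(u+\cdot)$ is $\mu_n^\bot$-integrable
and $u+z\in G$ for $\mu_n^\bot$-almost every $z$. By the Fubini theorem,
$\mu_n(D_n)=1$. For $u\in D_n$ put
$$
\zeta_n(u)=\int_{F_n^\bot}\pi_n\xi(u+z)\,\mu_n^\bot(dz).
$$
Integrating (\ref{fibre}) in $z$ shows that $\zeta_n$ and $D_n$ satisfy the hypothesis
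of Lemma \ref{sobolev-lemma}. Let $f_n$ be the resulting function, normalized to have
mean zero, and let $\phi_n=f_n\circ\pi_n\in\DD_{2,1}$. By martingale convergence,
$$
\nabla\phi_n=\zeta_n\circ\pi_n=\pi_nE_\mu[\xi\,|\,\sigma(\pi_n)]\longrightarrow\xi
\quad\text{in }L^2(\mu,H).
$$
The inequality (\ref{poincare}), applied to $\phi_n-\phi_m$, shows that $(\phi_n)$ is
a Cauchy sequence in $\DD_{2,1}$. Its limit $\phi$ satisfies $\nabla\phi=\xi$.

For every $x$, the function $h\mapsto f_n(\pi_nx+\pi_nh)+\frac12|\pi_nh|_H^2$ is
convex on $H$. Adding $\frac12|\pi_n^\bot h|_H^2$, we see that
$h\mapsto\phi_n(x+h)+\frac12|h|_H^2$ is convex. By the Cameron-Martin theorem,
$\phi_n(\cdot+h)\to\phi(\cdot+h)$ in probability for every $h\in H$. Each convexity
inequality therefore passes to the limit, and $\phi$ is $1$-convex.
\end{proof}

\begin{remark}
As noted in \cite{FU}, the hypothesis holds if $d\nu=L\,d\mu$ with
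$E_\mu[L\log L]<\infty$. To see this, let $L_n=E_\mu[L\,|\,\sigma(\pi_n)]$, and couple
$\mu$ with $L_n\mu$ optimally on $F_n$ and identically on $F_n^\bot$. By Talagrand's
inequality for the Gaussian measure of $F_n$ \cite{Tal}, the cost is at most
$2E_\mu[L_n\log L_n]$, hence at most $2E_\mu[L\log L]$ by the Jensen inequality. Since
$L_n\to L$ in $L^1(\mu)$, these couplings are tight and their cluster points lie in
$\Sigma(\mu,\nu)$. The lower semi-continuity of $J$ gives
$d_H^2(\mu,\nu)\leq2E_\mu[L\log L]$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AA}
G. Alberti and L. Ambrosio: ``A geometrical approach to monotone functions in
$\R^n$''. Math. Z., {\bf 230}, 259--316, 1999.

\bibitem{AP}
L. Ambrosio and A. Pratelli: ``Existence and stability results in the $L^1$ theory of
optimal transportation''. Lecture Notes in Math., {\bf 1813}, 123--160. Springer, 2003.

\bibitem{BGMS}
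M. Beiglb\"ock, M. Goldstern, G. Maresch and W. Schachermayer: ``Optimal and better
transport plans''. J. Funct. Anal., {\bf 256}, 1907--1927, 2009. arXiv:0802.0646.

\bibitem{Bog}
V. I. Bogachev: {\sl Gaussian Measures}. American Mathematical Society, 1998.

\bibitem{Bre}
Y. Brenier: ``Polar factorization and monotone rearrangement of vector-valued
functions''. Comm. Pure Appl. Math., {\bf 44}, 375--417, 1991.

\bibitem{Cav}
F. Cavalletti: ``The Monge problem in Wiener space''. arXiv:1103.2798, 2011.

\bibitem{FN}
S. Fang and V. Nolot: ``Sobolev estimates for optimal transport maps on Gaussian
spaces''. arXiv:1207.4907, 2012.

\bibitem{FU0}
D. Feyel and A. S. \"Ust\"unel: ``The notion of convexity and concavity on Wiener
space''. J. Funct. Anal., {\bf 176}, 400--428, 2000.

\bibitem{FU}
D. Feyel and A. S. \"Ust\"unel: ``Monge-Kantorovitch measure transportation and
Monge-Amp\`ere equation on Wiener space''. Probab. Theory Related Fields, {\bf 128},
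347--385, 2004. arXiv:math/0306323.

\bibitem{GM}
W. Gangbo and R. J. McCann: ``The geometry of optimal transportation''. Acta Math.,
{\bf 177}, 113--161, 1996.

\bibitem{Mc}
R. J. McCann: ``Existence and uniqueness of monotone measure-preserving maps''. Duke
Math. J., {\bf 80}, 309--323, 1995.

\bibitem{Min}
G. J. Minty: ``Monotone (nonlinear) operators in Hilbert space''. Duke Math. J.,
{\bf 29}, 341--346, 1962.

\bibitem{Roc}
R. T. Rockafellar: {\sl Convex Analysis}. Princeton University Press, 1970.

\bibitem{Tal}
M. Talagrand: ``Transportation cost for Gaussian and other product measures''. Geom.
Funct. Anal., {\bf 6}, 587--600, 1996.

\bibitem{U}
A. S. \"Ust\"unel: {\sl Analysis on Wiener Space and Applications}. arXiv:1003.1649,
2010.

\bibitem{Zaj}
L. Zaj\'{\i}\v{c}ek: ``On the points of multiplicity of monotone operators''. Comment.
Math. Univ. Carolinae, {\bf 19}, 179--189, 1978.

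\end{thebibliography}
\end{document}
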